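# Image Noise Level Estimation Under Unknown Nonlinear Dependence Between Pixels

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Principal component analysis (PCA) of image blocks finds the variance of additive white Gaussian noise when the pixels are linearly dependent. We determine how accurately this variance can be found when the dependence is nonlinear and unknown. Consider an image of dimension $d\ge2$ with $N$ pixels, bounded gray values, and a bounded noise level. Suppose that each pixel equals one of finitely many unknown Lipschitz functions of the neighbors preceding it in raster order. We show that a polynomial version of block PCA has error at most $\exp(-c(\ln N)^{1/(d+1)})$ with high probability and needs $N^{1+o(1)}$ operations. Conversely, once the neighborhood size and the Lipschitz constant exceed thresholds depending only on $d$, no estimator has worst-case error below $\exp(-C(\ln N)^{1/(d+1)})$, even for a single known function. The optimal exponent is then $1/3$ for images and $1/4$ for volumes. Block overlap is essential: if the dependence holds only in disjoint blocks, the worst-case error is at least a negative power of $\ln N$.**

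*Index Terms*—**Additive white noise, estimation, minimax rate, principal component analysis, texture.**

## I. INTRODUCTION

A blind noise level estimator has to decide which part of the variation in an image is noise. If the image has no homogeneous areas, this decision must rest on some other redundancy. Several kinds have been considered.

1) *Linear dependence.* Pyatykh, Hesser, and Zheng [1] assume that the noise-free blocks lie in a proper subspace. The smallest eigenvalue of the block covariance matrix then estimates the noise variance with error $O(N^{-1/2})$. Related methods appear in [2], [3]. The assumption fails for textures with nearly uncorrelated pixels, which are the failure cases reported in [1].

2) *Self-similarity.* The noise is separated from the signal by comparing similar blocks [4].

3) *Polynomial dependence.*

   a) For scalar data taking $k$ values, Lindsay [5] locates the variance at which a noise-corrected moment matrix becomes singular. Wu and Yang [6] proved that the optimal error is of order $N^{-1/(2k)}$.

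   b) The multivariate matrix is used to fit algebraic hypersurfaces. This approach is due to Kukush, Markovsky, Van Huffel, and Shklyar, and it is consistent for a fixed degree under a nondegeneracy condition; see [7], and also [8].

4) *Deterministic dynamics.* The noise level of a chaotic time series is commonly estimated from its correlation integral [9]. Denoising first is not a general solution, because some such series cannot be recovered under Gaussian noise [10].

If only boundedness of the signal is assumed, the optimal error is of order $\ln\ln N/\ln N$ [11]. Recent bounds for blind denoising [12], [13] take the distribution of the signal as known.

These results leave open the general form of the question behind [1]: if a pixel is determined by its neighbors in an arbitrary unknown way, how well can the noise level be estimated? We answer it for causal Lipschitz dependence, that is, Lipschitz dependence on the preceding pixels. With bounded gray values and noise level, our results are as follows.

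1) If the blocks lie on a hypersurface of fixed degree $k$, polynomial PCA has the optimal error $O(N^{-1/(2k)})$, with no nondegeneracy condition. Our bound is explicit in the degree and the block size, and it tolerates deviations from the hypersurface.
2) Under causal Lipschitz dependence, one estimator attains the error $\exp(-c(\ln N)^{1/(d+1)})$. This is smaller than every negative power of $\ln N$.
3) If the neighborhood size and the Lipschitz constant are large enough, this rate is optimal up to the constant $c$ in every dimension $d\ge2$. In particular, no rate $N^{-a}$ with $a>0$ is attainable.

The moment matrix that we use is that of [5], [7]. The contribution is its analysis for growing degree and block size, and above all the matching lower bound.

Section II describes the method and its accuracy. Section III states the lower bounds. The discussion and the conclusion follow in Sections IV and V. All proofs are in the Appendix.

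## II. METHOD

### A. Idea of the Method

Consider the 1D signal $x_t=\cos(2^t\varphi)$, where $\varphi$ is uniform on $[0,2\pi]$. Its samples are uncorrelated and have variance $1/2$. In noise of variance $\sigma^2$, PCA therefore converges to $\sigma^2+1/2$ for every fixed block size.

The blocks $(x_t,x_{t+1})$ nevertheless lie on the parabola $P(z)=z_2-2z_1^2+1=0$. Given a trial variance $s$, we can correct the sample moments for Gaussian noise of that variance. If $s\le\sigma^2$, the expected corrected moments belong to a probability distribution, so every square has a nonnegative mean. If $s=\sigma^2+\delta$, one particular square has the corrected value

$$P^2-\delta|\nabla P|^2+8\delta^2 .$$

On the parabola this is negative for small $\delta>0$. Thus $\sigma^2$ is the point where the corrected moment matrix stops being positive semidefinite.

A general Lipschitz rule gives no exact polynomial relation. However, a rule that holds at every position allows relatively few large blocks, and a small set of points always lies on a hypersurface of low degree. Hence the block size and the degree should grow together.

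### B. Image Block Model

Let $\mathbf x$ be an image on $\{1,\dots,S\}^d$, with $d\ge2$, $N=S^d\ge16$, and gray values in $[-1,1]$. We observe $\mathbf y=\mathbf x+\sigma\mathbf z$, where the entries of $\mathbf z$ are independent standard normal variables and $\sigma\in[0,1]$ is unknown. The image is deterministic; random images independent of the noise are covered by conditioning.

A *block of side $R$* is a cube of $M=R^d$ pixels, regarded as a vector. For $R\le S/2$, we denote all the overlapping blocks of $\mathbf x$ and $\mathbf y$ by $\mathbf x_i$ and $\mathbf y_i$, $i=1,\dots,n$. Raster order is the lexicographic order in which the last coordinate varies slowest.

*Assumption 1:* Let $b\ge2$, $q\ge1$, and $\Lambda\ge1$. There are a position $t_*$ in a block of side $b$ and functions $F_1,\dots,F_q$ of the pixels preceding $t_*$ in that block, each $\Lambda$-Lipschitz in the maximum norm. In every block of side $b$ of $\mathbf x$, the pixel at $t_*$ equals the value of at least one of these functions.

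We denote this class of images by $\mathcal X(b,q,\Lambda)$. The assumption covers the following cases.

1) The subspace assumption of [1], with $q=1$ and a suitable $\Lambda$: solve a linear relation for its last pixel.
2) Textures generated in raster order by a Lipschitz rule, such as a neural network with Lipschitz activations. Generation in this order is standard in texture synthesis [14].
3) Stochastic textures in which the rule switches arbitrarily from pixel to pixel. These include white textures with $q$ gray values.

For a class $\mathcal X$, the *minimax error* $r_N(\mathcal X)$ is the infimum of all $r$ such that some estimator satisfies

$$\Pr(|\hat\sigma^2-\sigma^2|>r)\le1/4\qquad\text{for all }\mathbf x\in\mathcal X,\ \sigma\in[0,1].$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

### C. Polynomial Principal Component Analysis

For a polynomial $f$ in $M$ variables and a real number $u$, let

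$$H_uf=\sum_{j\ge0}\frac{(u/2)^j}{j!}\Delta^jf,$$

where $\Delta$ is the Laplacian. Then $H_uH_v=H_{u+v}$. For $u\ge0$ we have $H_uf(z)=\mathbf Ef(z+\sqrt uZ)$, where $Z$ is a standard normal vector. We write $\|f\|_1$ and $\|f\|_2$ for the norms of the coefficient vector of $f$.

Fix a degree $k\ge1$. There are $D=\binom{M+k}{k}$ monomials of degree at most $k$. Define the $D\times D$ matrix

$$\hat C(s)_{\beta\gamma}=\frac1n\sum_{i=1}^n(H_{-s}z^{\beta+\gamma})(\mathbf y_i),\qquad|\beta|,|\gamma|\le k. \tag{1}$$

For $k=1$, this matrix is positive semidefinite exactly when $s$ is at most the smallest eigenvalue of the block covariance matrix. Ordinary PCA is therefore the case of degree one.

**Algorithm 1** EstimateAtDegree

Input: image $\mathbf y$, side $R\le S/2$, degree $k$, level $\alpha\in(0,1)$

1. Set $\theta=2^dD(25k)^k\sqrt{M/(\alpha N)}$, $s_-=0$, and $s_+=1$.
2. Repeat $\lceil\log_2N\rceil$ times: put $s=(s_-+s_+)/2$; if $\lambda_{\min}(\hat C(s))<-\theta$, set $s_+=s$; otherwise set $s_-=s$.
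3. Return $\hat\sigma^2_{R,k}=s_+$.

*Theorem 1:* For every image, the following hold simultaneously with probability at least $1-\alpha$.

(a) $\hat\sigma^2_{R,k}\ge\sigma^2$.

(b) If every $\mathbf x_i$ is within Euclidean distance $\varepsilon$ of the zero set of one nonzero polynomial $P$ of degree at most $k$, then

$$\hat\sigma^2_{R,k}-\sigma^2\le5k\varepsilon^2+Ck^4M^3(\alpha N)^{-1/(2k)}. \tag{2}$$

(c) If moreover $\varepsilon=0$, $\|P\|_1=1$, and $\frac1n\sum_i|\nabla P(\mathbf x_i)|^2\ge g>0$, then $\hat\sigma^2_{R,k}-\sigma^2\le C'/(g\sqrt{\alpha N})$, where $C'$ depends only on $d$, $R$, and $k$.

Part (c) carries the rate of [1] over to nondegenerate polynomial relations.

Part (b) also covers self-similarity. Any set of fewer than $D$ points lies in the zero set of a nonzero polynomial of degree at most $k$, because it imposes fewer linear conditions than there are coefficients [15]. Consequently,

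$$\text{(2) holds whenever fewer than }D\text{ balls of radius }\varepsilon\text{ cover all the }\mathbf x_i. \tag{3}$$

### D. Choice of the Block Size and the Degree

By part (a), each pair $(R,k)$ gives an upper confidence bound, whatever the image is. We can therefore take the smallest one.

**Algorithm 2** EstimateVariance

Input: image $\mathbf y$, level $\alpha\in(0,1)$

1. For each pair $(R,k)$ with $R\le S/2$ and $D\le N^{1/\ln\ln N}$, run Algorithm 1 at level $\alpha/(3R^2k^2)$.
2. Return the smallest result $\hat\sigma^2$.

*Theorem 2:* Let $\mathbf x\in\mathcal X(b,q,\Lambda)$. There are $c_1=c_1(d,b,q,\Lambda)>0$ and $N_0=N_0(d,b,q,\Lambda,\alpha)$ such that, for $N\ge N_0$, with probability at least $1-\alpha$,

$$0\le\hat\sigma^2-\sigma^2\le\exp\big(-c_1(\ln N)^{1/(d+1)}\big).$$

The algorithm uses neither the rules nor the parameters $b,q,\Lambda$.

The exponent comes from a trade-off. Up to precision $e^{-R}$, there are only $e^{O(R^d)}$ blocks of side $R$. By (3), a degree $k$ of order $R^d$ is enough. The error is then roughly

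$$e^{-2R}+\exp\big(-c_2\ln N/R^d\big),$$

with $c_2$ depending on the class. The two terms balance when $R^{d+1}$ is of order $\ln N$.

### E. Computational Cost

For each pair $(R,k)$, at most $D^2$ sample moments are computed once. Each bisection step then needs $D^{O(1)}$ operations. Since $R,k<D\le N^{1/\ln\ln N}$, Algorithm 2 needs $N^{1+o(1)}$ arithmetic operations in total.

## III. LIMITS OF ACCURACY

### A. Overlapping Blocks

Our main result shows that no method has a better exponent.

*Theorem 3:* For every $d\ge2$ there are $b_0$, $\Lambda_0$, and $C$, depending only on $d$, such that for all $b\ge b_0$, $\Lambda\ge\Lambda_0$, $q\ge1$, and all sufficiently large $N$,

$$r_N(\mathcal X(b,q,\Lambda))\ge\exp\big(-C(\ln N)^{1/(d+1)}\big).$$

The bound holds already for the images obeying one particular rule $F$, which depends on $N$ and may be given to the estimator.

Together with Theorem 2, this shows that in the stated range

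$$\ln\frac1{r_N(\mathcal X(b,q,\Lambda))}\asymp(\ln N)^{1/(d+1)}.$$

The proof builds a texture that imitates weak white noise. The imitation has amplitude $e^{-O(R)}$ and agrees with true noise in all moments up to an order proportional to $R^d$.

The difficulty is that a Lipschitz rule can use only $O(R)$ bits of its neighborhood at this amplitude. It must therefore collect randomness from $R^d$ pixels through a chain of intermediate results, and these are stored in the image where the estimator can see them. We arrange the chain as the encoder of a product code, so that the intermediate results reveal nothing to polynomials of low degree.

### B. Disjoint Blocks

The analysis in [1] treats the blocks as independent samples. For nonlinear dependence, this idealization changes the answer.

*Theorem 4:* Let $b\ge2$, and let $\mathcal X'$ be the class in which Assumption 1, with $q=\Lambda=1$, is imposed only on the blocks of a partition into cubes of side $b$. Then $r_N(\mathcal X')\ge c'(\ln N)^{-9}$, where $c'>0$ depends only on $d$ and $b$.

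### C. Polynomial Dependence

*Proposition 1:* For fixed $R$ and $k$, the images whose blocks of side $R$ lie on some hypersurface of degree at most $k$ have minimax error of order $N^{-1/(2k)}$.

The upper bound is Theorem 1. The lower bound is the Gauss quadrature example of [6].

## IV. DISCUSSION

Correlation between pixels and self-similarity are treated in [1] as incomparable assumptions. Theorem 1 contains both: the first gives a relation of degree one, and the second gives a relation of higher degree through (3). White textures are not an obstacle in themselves. A white texture with $q$ gray values satisfies a relation of degree $q$, so its noise level can be estimated at a polynomial rate.

Theorems 2 and 4 show where the information lies under a general Lipschitz rule. Separate small blocks give only logarithmic accuracy. The gain comes from applying the same rule at all overlapping positions, which restricts the large blocks.

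The results have several limitations. The constants in Theorems 2 and 3 do not match, and they are too poor to predict performance at practical image sizes; we report no experiments. Theorem 3 does not cover small $b$ or small $\Lambda$. Its rule is Lipschitz but has no uniform bound on higher derivatives, so smoother rules may allow faster rates. Finally, the method uses the Gaussian distribution of the noise.

## V. CONCLUSION

For bounded images with causal Lipschitz dependence between pixels, and with large enough neighborhood size and Lipschitz constant, the optimal error of blind noise variance estimation is $\exp(-\Theta((\ln N)^{1/(d+1)}))$. It is attained by an eigenvalue test on noise-corrected block moments, whose first-degree case is PCA. The test needs no knowledge of the texture, and it gives an upper confidence bound even when Assumption 1 fails.

## APPENDIX A: PROOF OF THEOREM 1

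We use the bound $(\mathbf E|Z|^j)^{1/j}\le\sqrt j$ for a standard normal variable $Z$ and $j\ge1$.

*Lemma 1:* With probability at least $1-\alpha$, $\|\hat C(s)-\mathbf E\hat C(s)\|\le\theta$ for all $s\in[0,1]$, where $\|\cdot\|$ is the spectral norm.

*Proof:* Let $m_\gamma=\frac1n\sum_i\mathbf y_i^\gamma$ for $|\gamma|\le2k$. Each block meets at most $2^dM$ blocks, and $n\ge N/2^d$. By Hölder's inequality, the standard deviation of $m_\gamma$ is therefore at most $2^d\sqrt{M/N}(1+2\sqrt k)^{|\gamma|}$.

Since $H_{-s}z^\gamma=\mathbf E(z+\mathrm i\sqrt sZ)^\gamma$, the deviation of the corresponding entry of (1) is bounded, for all $s\in[0,1]$, by

$$\sum_{\beta\le\gamma}\binom\gamma\beta(2\sqrt k)^{|\beta|}\,|m_{\gamma-\beta}-\mathbf Em_{\gamma-\beta}|.$$

The $L^2$ norm of this sum is at most $2^d\sqrt{M/N}(1+4\sqrt k)^{2k}\le\theta\sqrt\alpha/D$. Chebyshev's inequality, applied to the supremum of the Frobenius norm, gives the claim. ∎

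*Lemma 2:* Let $\deg P\le k$, $\delta>0$, and $\kappa=1/(2k)$. For $|\beta|\le k$, put

$$f_\beta=H_\delta\partial^\beta P,\qquad w_\beta=\big(2-(1+\kappa)^{|\beta|}\big)\frac{\delta^{|\beta|}}{\beta!}.$$

Then $w_\beta\ge0$, and

$$\sum_\beta w_\beta H_{-\delta}(f_\beta^2)=P^2-V,\qquad V=\sum_{\gamma\ne0}\frac{(\kappa\delta)^{|\gamma|}}{\gamma!}(\partial^\gamma P)^2. \tag{4}$$

*Proof:* The weights are nonnegative because $(1+\kappa)^k<2$. For $u>0$, Parseval's identity for Hermite polynomials gives

$$H_u(f^2)=\sum_\gamma\frac{u^{|\gamma|}}{\gamma!}(\partial^\gamma H_uf)^2.$$

Both sides are polynomials in $u$, so the identity also holds for $u=-\delta$. Hence the coefficient of $\delta^{|\gamma|}(\partial^\gamma P)^2/\gamma!$ on the left of (4) is

$$\sum_{\beta\le\gamma}\binom\gamma\beta(-1)^{|\gamma|-|\beta|}\big(2-(1+\kappa)^{|\beta|}\big).$$

It equals $1$ for $\gamma=0$ and $-\kappa^{|\gamma|}$ otherwise. ∎

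*Proof of Theorem 1:* We work on the event of Lemma 1 and call $s$ *accepted* if $\lambda_{\min}(\hat C(s))\ge-\theta$. Identifying polynomials with their coefficient vectors, we have

$$f^{\mathrm T}\,\mathbf E\hat C(s)\,f=\frac1n\sum_iH_{\sigma^2-s}(f^2)(\mathbf x_i).$$

This is nonnegative for $s\le\sigma^2$. All such $s$ are therefore accepted, which proves (a).

Now let $s=\sigma^2+\delta$ be accepted, with $0<\delta\le1$, and normalize $\|P\|_1=1$. Then $\lambda_{\min}(\mathbf E\hat C(s))\ge-2\theta$.

For $\deg f\le k$, expanding $\mathbf E(z+\sqrt\delta Z)^\gamma$ gives $\|H_\delta f\|_1\le(1+\sqrt k)^k\|f\|_1$. Also $w_\beta\le1/\beta!$, $\beta!\le k^k$, and $\sum_\beta\|\partial^\beta P\|_1/\beta!\le2^k$. Thus $\sum_\beta w_\beta\|f_\beta\|_2^2\le(4k)^{2k}$, and (4) yields

$$\frac1n\sum_i(V-P^2)(\mathbf x_i)\le2\theta(4k)^{2k}. \tag{5}$$

Suppose that $\delta\ge5k\varepsilon^2$. Choose $v$ with $|v|\le\varepsilon$ and $P(\mathbf x_i+v)=0$. Taylor's formula and the Cauchy–Schwarz inequality give

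$$P(\mathbf x_i)^2\le\big(e^{\varepsilon^2/(\kappa\delta)}-1\big)V(\mathbf x_i)\le V(\mathbf x_i)/2.$$

Moreover $1=\|P\|_1\le2^k\sqrt D\,\|P(\mathbf x_i+\cdot)\|_2$, because the entries of $\mathbf x_i$ lie in $[-1,1]$. Therefore

$$(V-P^2)(\mathbf x_i)\ge\frac{(V+P^2)(\mathbf x_i)}3\ge\frac{(\kappa\delta)^k}3\|P(\mathbf x_i+\cdot)\|_2^2\ge\frac{(\delta/8k)^k}{3D}.$$

Combining this with (5) and $D\le(M+1)^k$, we obtain

$$\delta\le128k^3(6D\theta)^{1/k}\le Ck^4M^3(\alpha N)^{-1/(2k)}.$$

At the end of Algorithm 1, $s_-$ is accepted and $s_+\le s_-+1/N$. This proves (b).

In case (c), $V-P^2\ge\kappa\delta|\nabla P|^2$ at every block, so (5) gives $\delta\le4k(4k)^{2k}\theta/g$. The extra $1/N$ is absorbed because $g\le k^2$. ∎

## APPENDIX B: PROOF OF THEOREM 2

*Lemma 3:* Let $\mathbf x\in\mathcal X(b,q,\Lambda)$ and $A=\ln q+2db(3+b^d\ln\Lambda)$. The blocks of side $R$ can be divided into at most $e^{AM}$ groups, each of Euclidean diameter at most $\sqrt Me^{-R}$.

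*Proof:* Call a pixel of the block *inner* if the cube of side $b$ in which it has position $t_*$ lies inside the block. At most $2dbR^{d-1}$ pixels are not inner.

Give pixel $t$ the height $\sum_\nu b^{\nu-1}t_\nu$. An inner pixel is computed from pixels of smaller height, and at most $b^dR$ heights occur in a block.

Let $\eta=e^{-R}\Lambda^{-b^dR}$, and divide $[-1,1]$ into at most $3/\eta$ intervals of length at most $\eta$. For each block, record the interval containing each pixel that is not inner, and a rule satisfied by each inner pixel. The number of possible records is at most

$$q^M(3/\eta)^{2dbR^{d-1}}\le e^{AM}.$$

By induction on the height, two blocks with the same record differ at each pixel by at most $\Lambda^{b^dR}\eta=e^{-R}$. ∎

*Proof of Theorem 2:* The levels in Algorithm 2 sum to less than $\alpha$. With probability at least $1-\alpha$, Theorem 1 thus holds for all pairs, and $\hat\sigma^2\ge\sigma^2$.

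Take $R=\lceil(\ln N)^{1/(d+1)}\rceil$ and $k=\lceil e^A\rceil M$. Then

$$e^{AM}<(1+k/M)^M\le D\le2^{M+k}.$$

For large $N$ this pair is used by the algorithm. By Lemma 3 and (3),

$$\hat\sigma^2-\sigma^2\le5kMe^{-2R}+Ck^4M^3\Big(\frac{\alpha N}{3R^2k^2}\Big)^{-1/(2k)}.$$

Here $(\ln N)/k$ is at least a constant multiple of $R$, and the remaining factors are polynomial in $R$. ∎

## APPENDIX C: PROOFS OF THE LOWER BOUNDS

We use Le Cam's argument. Suppose that two distributions on a class of images, observed with noise variances differing by $v$, give laws of $\mathbf y$ within total variation distance $1/4$. Then the minimax error is at least $v/2$. Indeed, a smaller error would give a test with both error probabilities at most $1/4$, which requires distance at least $1/2$.

### A. Moment Matching

Let $T_j$ be the Chebyshev polynomials, so that $T_j(\cos\varphi)=\cos j\varphi$. For a multi-index $a$, write $T_a(\psi)=\prod_jT_{a_j}(\psi_j)$.

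*Lemma 4:* Let $(W,\psi)$ be a bounded random vector with $\psi\in[-1,1]^m$. Suppose that, for all polynomials $f$ and multi-indices $a$,

$$\mathbf E[f(W)T_a(\psi)]=0\quad\text{whenever }\deg f\le k,\ 0<|a|\le2k. \tag{6}$$

Let $\zeta$ be independent of $(W,\psi)$, with independent centered normal entries of variances $\delta_j\le1/(4mk^5)$. Then there is a positive function $\rho$ with $\mathbf E\rho(\psi)=1$ such that $(W,\psi)$, reweighted by $\rho(\psi)$, has the same moments up to order $k$ as $(W,\psi+\zeta)$.

*Proof:* Let $\psi^*$ have independent entries $\cos\varphi_j$, with the $\varphi_j$ uniform on $[0,2\pi]$. By (6),

$$\mathbf E[f(W)h(\psi)]=\mathbf Ef(W)\,\mathbf Eh(\psi^*)\qquad\text{if }\deg f\le k,\ \deg h\le2k. \tag{7}$$

Put $\mu_{j,0}=1$ and $\mu_{j,l}=2\mathbf ET_l(\psi_j^*+\zeta_j)$ for $1\le l\le k$. Markov's inequality states that $\max|h'|\le k^2\max|h|$ on $[-1,1]$ when $\deg h\le k$. Applied to the series for $H_{\delta_j}T_l$, it gives

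$$|\mu_{j,l}|\le2\big(e^{\delta_jk^4/2}-1\big)\le2\delta_jk^4.$$

Define $\rho=\sum_{|a|\le k}\big(\prod_j\mu_{j,a_j}\big)T_a$. On $[-1,1]^m$ we have $|\rho-1|\le(1+1/(2m))^m-1<1$.

By orthogonality of the Chebyshev polynomials, $\mathbf E[\rho(\psi^*)h(\psi^*)]=\mathbf Eh(\psi^*+\zeta)$ for $\deg h\le k$. Applying (7) to $\rho h$ and to $\mathbf E_\zeta h(\cdot+\zeta)$ completes the proof. ∎

*Lemma 5:* Let random vectors $X,X'$ have the same moments up to order $k$. Suppose that $\mathbf E|X|^j$ and $\mathbf E|X'|^j$ are at most $(u\sqrt j)^j$ for all $j>k$, where $u\le1/4$. If $Z$ is an independent standard normal vector, then $X+Z$ and $X'+Z$ are within total variation distance $(2u)^k$.

*Proof:* The density of $X+Z$ relative to that of $Z$ is $\sum_\gamma\mathbf E[X^\gamma]\mathrm{He}_\gamma/\gamma!$, where $\mathrm{He}_\gamma$ are the Hermite polynomials. Its part of degree $j$ has Gaussian $L^2$ norm at most $\mathbf E|X|^j/\sqrt{j!}$, which is at most $(2u)^j$ for $j>k$. The same holds for $X'$. The parts with $j\le k$ coincide, so the distance is at most $\sum_{j>k}(2u)^j\le(2u)^k$. ∎

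### B. Construction of the Texture

Let $R$ be a large even integer, $K=2^R$, and $[R]=\{1,\dots,R\}$. Let $k=\lfloor c_0R^d\rfloor$, where $c_0<1/2$ is fixed in Lemma 6. Write $\chi(a)=\exp(2\pi\mathrm ia/K)$.

We first define a vector-valued texture on the *sites* $t\in\mathbb Z^d$. The sites are divided into *tiles*, which are cubes of side $R$. The position of $t$ in its tile is $u=u(t)\in[R]^d$, and $e_1,\dots,e_d$ are the unit vectors.

*1) The code.* There is a 0–1 matrix $G$, with rows indexed by $[R]$ and columns by $[R]\times[5]$, such that every nonzero combination of its rows modulo 2 has more than $R$ nonzero entries. This is the Gilbert–Varshamov bound: a random matrix fails with probability at most $2^R2^{5R(h_2(1/5)-1)}<1$, where $h_2$ is the binary entropy. We need two consequences.

(G1) If $v$ is a nonzero integer array indexed by $[R]^{d-1}$, then $(G^{\mathrm T})^{\otimes(d-1)}v$ has at least $R^{d-1}$ nonzero entries. For one index, divide by the largest possible power of 2 and reduce modulo 2. For several indices, apply this to one index at a time.

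(G2) If $\omega$ is a uniform vector of $5R$ bits, then $G\omega\bmod2$ is uniform and independent of any $R$ given bits of $\omega$. Indeed, no nonzero combination of rows is supported on those bits. This is the coset coding idea of Ozarow and Wyner [16].

*2) The registers.* The texture has $d$ *channels*, each with its own bits. We describe channel $d$. Channel $\nu$ is obtained by permuting the axes cyclically so that axis $\nu$ takes the role of axis $d$.

Each site carries bits $\omega_t(l_1,\dots,l_d)$, with $l_j\in[5]$. Fix $l_2,\dots,l_d$, and collect the $5R$ bits on the segment of the tile that passes through $t$ in direction 1. Multiply this vector by $G$ modulo 2 and read the result as a binary number. We call it a *digit* and denote it by $U^1_t(l_2,\dots,l_d)\in\mathbb Z/K\mathbb Z$.

For $m=2,\dots,d$, define modulo $K$

$$B^m_t=\mathbf 1_{u_m>1}B^m_{t-e_m}+\sum_{l_m=1}^5G_{u_{m-1},(u_m,l_m)}\,U^{m-1}_t(l_m),\qquad U^m_t=\begin{cases}B^m_{t-e_m},&u_m=1,\\U^m_{t-e_m},&u_m>1.\end{cases} \tag{8}$$

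The indices $l_{m+1},\dots,l_d$ are the same on both sides and are suppressed. All the quantities $U^m$ and $B^m$ are called *registers*.

Within a tile, $U^m$ is constant in direction $m$. It is obtained by applying $G$ to the index $(u_m,l_m)$ of $U^{m-1}$ in the preceding tile in that direction. Hence:

(R1) The *keys* $U^d$ of a tile $\tau$ form an array indexed by $[R]^{d-1}$. It equals $G^{\otimes(d-1)}$ applied to the digits of the tile $\tau-R(e_2+\dots+e_d)$.

(R2) Each register is a sum of digits of one tile, with coefficients 0 or 1.

The *cell* of $\tau$ consists, for each channel, of the bits of the tile that supplies the keys of $\tau$, together with all registers computed from those bits. Each bit and each register belongs to exactly one cell. We denote the key of channel $\nu$ at site $t$ by $\Gamma^\nu_t$.

*3) The state.* Let $\eta=3^{-R}$. The state $s_t\in[-1,1]^p$ lists the real and imaginary parts of:

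- the *clocks* $\exp(2\pi\mathrm it_\nu/R)$, $\nu=1,\dots,d$;
- the *tapes* $\sum_{j\ge0}3^{-j-1}\omega_{t+je_1}(l)+\mathrm i\sum_{j\ge1}3^{-j}\omega_{t-je_1}(l)$, for each $l\in[5]^d$, and their analogues in the other channels;
- the numbers $\eta\chi(U)$, for all registers $U$ at $t$.

We append zeros so that $p=w^d$ for an integer $w\ge2$. Both $p$ and $w$ depend only on $d$.

*4) The imitation of noise.* Given integers $n_{u,\mu,\nu}$ and an integer array $a=(a_{u,\mu})$ indexed by $[R]^d\times[p]$, define an array $L^\nu(a)$ with one entry for each line of $[R]^d$ in direction $\nu$. This entry is the sum of $a_{u,\mu}n_{u,\mu,\nu}$ over all $u$ on the line and all $\mu$.

*Lemma 6:* If $c_0=c_0(d)$ is small enough, there are integers $1\le n_{u,\mu,\nu}\le2^{R/2}$ such that, whenever $0<\|a\|_1\le2k$, some $L^\nu(a)$ is nonzero.

*Proof:* Choose the integers independently and uniformly. Suppose that $a$ is nonzero at exactly $m\le2k$ positions $u$, and put $z=R^d/m\ge1/(2c_0)$.

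The Loomis–Whitney inequality [17] states that the product of the sizes of the $d$ projections of an $m$-point set along the axes is at least $m^{d-1}$. In some direction, at least $m^{(d-1)/d}$ lines thus meet the support of $a$. Their sums vanish independently, each with probability at most $2^{-R/2}$. So $a$ violates the claim with probability at most $2^{-mz^{1/d}/2}$.

The number of such arrays is at most

$$\binom{R^d}m2^{pm}\binom{pm+2k}{pm}\le(4ez)^{(p+1)m}.$$

For small $c_0$, we have $(4ez)^{p+1}2^{-z^{1/d}/2}\le1/3$ for all $z\ge1/(2c_0)$. The total failure probability is then at most $\sum_{m\ge1}3^{-m}<1$. ∎

Fix these integers, let $\eta'=\eta/(2K)$, and define

$$\psi_{t,\mu}=\cos\Big(\frac{2\pi(k+1)}K\sum_{\nu=1}^dn_{u(t),\mu,\nu}\Gamma^\nu_t\Big),\qquad\tilde s_t=s_t+\eta'\psi_t.$$

*5) The image.* Let $J$ be the automorphism of $\mathbb Z^d$ with $Je_d=e_d$ and $Je_\nu=e_\nu+e_d$ for $\nu<d$. Site $t$ occupies the cube of pixels $wJt+\{0,\dots,w-1\}^d$. Label the positions in this cube by $\mu\in[p]$. The pixel with label $\mu$ receives the gray value

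$$\lambda(10\mu+\tilde s_{t,\mu}), \tag{9}$$

where the contrast $\lambda>0$ is chosen later.

### C. Properties of the Texture

*Lemma 7:* There is a $\Lambda_0$-Lipschitz rule $F$, on blocks of side $b_0=3w$, that the image (9) obeys for every choice of the bits. The constant $\Lambda_0$ depends only on $d$.

*Proof:* Consider two bit configurations and two sites $t,t'$, marking the second of each by a prime. All norms in this proof are maximum norms. Put

$$g=\max_\nu\|s_{t-e_\nu}-s'_{t'-e_\nu}\|.$$

The clocks at $t$ and $t'$ differ by at most $2g$. If two tapes first disagree at an offset of absolute value $r$, their distance lies between $3^{-r}/6$ and $3^{1-r}/2$. A shift changes $r$ by at most one, so the tapes at $t$ and $t'$ differ by at most $27g$.

For the registers there are two cases.

- The clocks at $t,t'$ disagree, or some tape disagrees at an offset of absolute value less than $R$. Then $27g\ge\eta/2$, and the register coordinates differ by at most $2\eta\le108g$.
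- Otherwise, the positions in the tile and the digits coincide. By (8), each $\chi(U)$ at $t$ and at $t'$ is then the same unimodular constant times a product of at most six corresponding factors from the sites $t-e_\nu$ or $t'-e_\nu$. The register coordinates differ by at most $6\sqrt2\,g$.

Thus $\|s_t-s'_{t'}\|\le108g$.

If $\psi_t\ne\psi'_{t'}$, then a clock or a key differs, so $\|s_t-s'_{t'}\|\ge2\eta/K$. In all cases, therefore,

$$\eta'\|\psi_t-\psi'_{t'}\|\le\tfrac12\|s_t-s'_{t'}\|.$$

This inequality holds at all pairs of sites. It follows that

$$\|\tilde s_t-\tilde s'_{t'}\|\le324\max_\nu\|\tilde s_{t-e_\nu}-\tilde s'_{t'-e_\nu}\|. \tag{10}$$

Take $t_*=(2w-1,\dots,2w-1)$ in the block $\{0,\dots,3w-1\}^d$. If the pixel at $t_*$ belongs to site $t$, then all pixels of the sites $t-e_\nu$ lie in this block. They have a smaller last coordinate, so they precede $t_*$.

Now compare two blocks. If their pixels at $t_*$ have the same label, (10) bounds the difference of these pixels by 324 times the distance between the preceding parts of the blocks. If the labels differ, so do the labels at $t_*-e_d$. The latter pixels then differ by at least $6\lambda$, while any two pixels differ by at most $(10p+4)\lambda$.

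Hence the pixel at $t_*$ is a Lipschitz function of its predecessors on the set of configurations that occur. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [18]. ∎

The same rule serves for every $b\ge b_0$.

*Lemma 8:* Let the bits of the cell of $\tau$ be independent and uniform. Let $W$ list these bits and the real and imaginary parts of $\chi(U)$ for all registers $U$ of the cell. Let $\psi=(\psi_{t,\mu})_{t\in\tau,\,\mu\in[p]}$. For large $R$, the pair $(W,\psi)$ satisfies (6).

*Proof:* Expand the cosines, real parts, and imaginary parts into exponentials. Then $f(W)T_a(\psi)$ is a linear combination of terms

$$\Pi\cdot\chi\Big(\sum_Uv_UU+(k+1)\sum_\nu\langle L^\nu(a'),\Gamma^\nu\rangle\Big).$$

Here $\Pi$ is a product of at most $k$ bits, the $v_U$ are integers with $\sum_U|v_U|\le k$, and $a'$ is obtained from $a$ by changing signs.

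By Lemma 6, $L^\nu(a')\ne0$ for some $\nu$. By (R1) and (R2), the digits of channel $\nu$ enter the argument of $\chi$ with the integer coefficients

$$\Theta=(k+1)(G^{\mathrm T})^{\otimes(d-1)}L^\nu(a')+\Theta',\qquad\|\Theta'\|_\infty\le k.$$

By (G1), the first summand has at least $R^{d-1}$ nonzero entries. These have absolute value at least $k+1$, so $\Theta'$ cannot cancel them. For large $R$,

$$\|\Theta\|_\infty\le2k(k+1)2^{R/2}+k<K.$$

Thus at least $R^{d-1}$ digits have coefficients that are nonzero modulo $K$.

Different digits depend on disjoint sets of bits. Since $k<R^d$, one of the digits with a nonzero coefficient has fewer than $R$ of its bits in $\Pi$. By (G2), this digit is uniform modulo $K$ and independent of $\Pi$ and of all the other digits. The term therefore has mean zero. ∎

### D. Proof of Theorem 3

Let $R$ be the smallest even integer not less than $(\ln N)^{1/(d+1)}$. Restrict the image (9) to $\{1,\dots,S\}^d$. Let $\mathcal T$ be the set of tiles that have a pixel in this domain, so that $|\mathcal T|\le N$. Set the bits of the cells of all other tiles to zero.

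The tapes are linear in the bits, and each register belongs to one cell. Hence

$$\mathbf x=\mathbf x_0+\lambda\sum_{\tau\in\mathcal T}X_\tau,$$

where $\mathbf x_0$ is fixed and $X_\tau$ is a linear function of the vector $(W,\psi)$ of Lemma 8. That vector has $O(R^d)$ bounded entries, and each contributes a vector of bounded norm. Therefore $|X_\tau|\le CR^d$.

Put $\delta=1/(4pR^dk^5)$. We compare two models, in both of which the cells are independent.

- *Model 0:* The bits of each cell are reweighted according to Lemmas 4 and 8, with all $\delta_j=\delta$. The noise variance is $1/4$.
- *Model 1:* The bits are uniform. The noise variance is $1/4+v$, where $v=\lambda^2\eta'^2\delta$.

By Lemma 7, all images in both models obey the same rule $F$.

The tiles partition the pixels. The observation in Model 1 can thus be written as

$$\mathbf x_0+\lambda\sum_{\tau\in\mathcal T}(X_\tau+\eta'\zeta_\tau)+\mathbf z/2,$$

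where $\zeta_\tau$ is independent white Gaussian noise of variance $\delta$ on the pixels of $\tau$. By Lemma 4, $X_\tau+\eta'\zeta_\tau$ has the same moments up to order $k$ as the reweighted $X_\tau$ of Model 0.

After multiplication by $2\lambda$, both vectors satisfy the moment bound of Lemma 5 with $u=C\lambda R^d$. Choose $\lambda$ so that $2u=(4N)^{-1/k}/2$. For large $N$, the gray values then lie in $[-1,1]$, and $1/4+v\le1$.

Pass from Model 0 to Model 1 by replacing one summand at a time. The other summands are independent of the replaced one, so adding them cannot increase the total variation distance. The two observation laws are therefore within distance $N(2u)^k\le1/4$.

Finally, $k$ is of order $R^d$ and $\ln N\le R^{d+1}$, so $\lambda\ge e^{-CR}$. Also $\eta'=6^{-R}/2$, and $1/\delta$ is polynomial in $R$. Hence the minimax error is at least $v/2\ge e^{-CR}$. ∎

### E. Proof of Theorem 4

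Let $k=\lceil\ln4N\rceil$, $l=2k+1$, and $m=b^d$. Take independent uniform angles $\varphi_j$. Set $\psi_2=\cos l\varphi_1$ and $\psi_j=\cos\varphi_j$ for $j\ne2$. Then (6) holds with $W$ empty, because $\mathbf E[\cos(a_1\varphi_1)\cos(a_2l\varphi_1)]=0$ unless $a_1=a_2l$.

Fill each cube of the partition independently, in raster order, with the values

$$\lambda(\psi_1,\ \psi_2/l^2,\ \psi_3,\dots,\psi_m).$$

The second pixel equals $\lambda T_l(x_1/\lambda)/l^2$, where $x_1$ is the first pixel. By Markov's inequality, this is a 1-Lipschitz function of $x_1$.

Apply Lemma 4 with $\delta_2=\delta=1/(4mk^5)$ and $\delta_j=\delta/l^4$ for $j\ne2$. The reweighted cube has the same moments up to order $k$ as the original cube with added white noise of variance $v=\lambda^2\delta/l^4$.

Choose $\lambda$, depending only on $m$, so small that Lemma 5 applies to twice these vectors with $2u\le1/e$. Replacing one cube at a time shows that the models with noise variances $1/4$ and $1/4+v$ are within distance $Ne^{-k}\le1/4$. Since $v$ is of order $(\ln N)^{-9}$, the theorem follows. ∎

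### F. Proof of Proposition 1

Let $\xi$ follow the $k$-point Gauss–Hermite quadrature law, so that $\mathbf E\,\mathrm{He}_j(\xi)=0$ for $1\le j<2k$. Compare independent pixels $\lambda\xi$ in noise of variance $1/4$ with the zero image in noise of variance $1/4+\lambda^2$. Both belong to the class, since their pixels take at most $k$ values.

By Mehler's formula, the chi-square divergence per pixel is

$$\sum_{j\ge2k}\Big(\frac{\lambda^2}{1/4+\lambda^2}\Big)^j\frac{(\mathbf E\,\mathrm{He}_j(\xi))^2}{j!}.$$

Cramér's bound $|\mathrm{He}_j(x)|\le1.09\sqrt{j!}\,e^{x^2/4}$ shows that this is $O(\lambda^{4k})$. If $\lambda^2$ is a small multiple of $N^{-1/(2k)}$, depending on $k$, the two observation laws are within distance $1/4$. ∎
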